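# COORDINATION AT THE FIDELITY FLOOR: A QUERY–STATE LAW FOR COUPLED PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator prices $p$ goods and receives allocations with total conditional error at most $\delta$. Regret $\delta$ is then unavoidable. We determine how many rounds a randomized coordinator with limited state needs to reach regret $2\delta$. Consider two parties with Lipschitz convex costs on the unit ball, whose errors may vary between rounds. Fix $\gamma>0$, take $p$ large, and write $\delta=p^{-K}$, with $K$ between a constant and a small power of $p$. For every state budget between $p^{1+\gamma}$ and $p^{2-\gamma}$ bits, the answer is $p^{\Theta_\gamma(\log K)}$ rounds. Polynomially many rounds suffice with unrestricted state. The lower bound shows that, at high precision, subquadratic state and polynomially many rounds lose a fixed fraction of the responses' accurate digits. The matching protocol uses public randomness and no objective values. It stores a few price vectors from which many independent responses can be requested again.

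## 1 INTRODUCTION

A grid operator prices thousands of time slots and locations. Each region answers by solving its scheduling problem to a stated tolerance. The operator can keep some schedules in memory, but cannot keep a matrix relating every price to every other price. How much of the regions' accuracy reaches the final schedule?

Anonymous (2026), which we call the source paper, separates three resources: queries, retained state, and response fidelity. It proves a joint law for comparison families, where each good can be handled by bisection. For coupled preferences it proves a regret floor equal to the error budget $\delta$. It leaves open how queries and state govern the approach to that floor.

Known methods give two extremes. Averaged price feedback keeps a few vectors and uses $O(\delta^{-2})$ rounds. Cutting planes use $\mathrm{poly}(p,\log(1/\delta))$ rounds and keep at least $p^2$ bits. We determine the range between them, up to constants in the exponent.

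**1. A joint law.** With $\delta=p^{-K}$ and state between $p^{1+\gamma}$ and $p^{2-\gamma}$, regret $2\delta$ takes $p^{\Theta_\gamma(\log K)}$ rounds. Theorem 4.1 gives the class and parameter range.

**2. Lost accuracy.** With subquadratic state and $p^{\gamma r/4}$ rounds, regret can be of order $\delta^{1-3^{-r}}$ once $K\ge3^r(r+11)$. Reporting $\delta$-accurate values does not remove this limit.

**3. A protocol at the floor.** Almost linear state gives regret $(1+\eta)\delta$ in $p^{O_\gamma(\log K)}\eta^{-2}$ rounds against adversarial errors. This holds for any number of convex parties that keep local averages, given a feasible recovery. Averaged feedback has the bound $O(p^{2K}\eta^{-2})$.

## 2 Related Work

**Coordination with inexact responses.** Averaging recovers primal decisions from dual iterations (Nedić & Ozdaglar, 2009). Accuracy certificates do so for cutting planes (Nemirovski et al., 2010), including under inexact oracles (Gladin et al., 2023). These are the two extremes above.

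**Memory and queries.** Woodworth & Srebro (2019) asked for the tradeoff in convex optimization. For exact oracles, the published lower bounds known to us are polynomial in the dimension (Marsden et al., 2022; Chen & Peng, 2023; Menart et al., 2026). Recursive cutting planes improve on gradient descent at exponentially high accuracy (Blanchard et al., 2023).

The closest lower bounds concern feasibility problems (Blanchard, 2024; Yu & Blanchard, 2026). We borrow Blanchard's nested subspaces and time windows, which build on the orthogonal vector game of Marsden et al. His separation oracle need not approximate the subgradients of one convex function. Our responses must, which changes both the construction and the rate. Blanchard also observes that queries near the intersection of several affine pieces reveal those pieces again. Our protocol finds such points for arbitrary convex functions.

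**Tools.** The lower bound uses Wishart query arguments (Sun et al., 2019; Braverman et al., 2020) and rotation invariance as in Chewi et al. (2023). The upper bound adapts gradual rounding (Lovász & Vempala, 2006), shifted grids (Saks & Zhou, 1999), and modular linear algebra in small space (see Liu et al., 2025). Its determinant expansion is an analytic counterpart of mixed cells (Huber & Sturmfels, 1995).

## 3 Responses, State, and Regret

Party $m$ has a convex cost $f_m$ on a compact convex set $\mathcal X_m$. The joint problem minimizes $F(x)=\sum_m f_m(x_m)$ over $\mathcal X=\prod_m\mathcal X_m$ subject to $Ax=\sum_mA_mx_m=b\in\mathbb R^p$. Its value is $F^\star$. A feasible decision has regret $F(x)-F^\star$.

**Queries and fidelity.** In each round the coordinator announces $\lambda\in\mathbb R^p$. The parties choose $x\in\mathcal X$ with
$$F(x)+\langle\lambda,Ax-b\rangle\le d(\lambda)+\delta,\qquad d(\lambda)=\min_{x'\in\mathcal X}\{F(x')+\langle\lambda,Ax'-b\rangle\},$$
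and report the vectors $A_mx_m$. A *selector* chooses among the admissible responses. As in the source paper's comparison model, it may use the past interaction, but not unused randomness. A repeated price may therefore receive a different response.

**Retention.** We use the source paper's strict $(Q,S)$ protocols. They make at most $Q$ rounds and carry at most $S$ bits between rounds. The round index and an instance-independent random tape are free, and the tape may be reread.

**The normalized class.** Let $\mathbb B$ be the Euclidean unit ball. The class $\mathcal C_p$ has two parties, $1$-Lipschitz convex costs on $\mathbb B\subset\mathbb R^p$, and the constraint $x_1+x_2=0$. Any feasible output may be decoded from the final state. The source paper's two-world construction lies in this class and gives the floor $\delta$.

Let $\mathfrak Q(p,S,\delta)$ be the least $Q$ for which some strict protocol has regret at most $2\delta$, with probability at least $2/3$, on every instance in $\mathcal C_p$ and every selector.

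## 4 Limits of Subquadratic State

Throughout, $\gamma\in(0,1/2)$ is fixed, $p$ is sufficiently large in terms of $\gamma$, and
$$\delta=p^{-K},\qquad 200\le K\le p^{c_0\gamma},$$
where $c_0>0$ is a small absolute constant.

### 4.1 The joint law

**Theorem 4.1 (Queries, state, and fidelity).** *If $p^{1+\gamma}\le S\le p^{2-\gamma}$, then*
$$p^{\,c_0\gamma\log K}\le\mathfrak Q(p,S,\delta)\le p^{\,C_\gamma\log K}.$$

For example, take $K=p^a$ with $0<a\le c_0\gamma$. Then $p^{\Theta(\log p)}$ rounds are necessary and sufficient throughout this range of $S$, whereas unrestricted state needs $\mathrm{poly}(p)$ rounds.

The lower bound is Theorem 4.2 with $r=\lfloor\frac12\log_3K\rfloor$. The upper bound is Theorem 5.1 with $\eta=1$.

### 4.2 A fixed fraction of the digits is lost

**Theorem 4.2 (Error amplification).** *Let $r\ge1$ be an integer with $3^r(r+11)\le K$. Suppose $S\le p^{2-\gamma}$ and $Q\le p^{\gamma r/4}$. For every randomized strict protocol, some instance in $\mathcal C_p$ and some selector give regret at least*
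$$\delta^{\,1-3^{-r}}/160$$
*with probability at least $0.49$. This remains true if the parties also report their conditional optimal values to accuracy $\delta$.*

The instance has $r$ nested levels with decreasing slopes. A level is visible only at prices close to the null spaces of all earlier levels. A protocol can store only a few such price directions, and learning the next level requires many more. It must therefore repeat the work of the earlier levels about $p^{\gamma/4}$ times.

A protocol could try to obtain new directions by perturbing one stored price. The response error hides these perturbations if the ratio of slope to error at each level is the cube of the next. This leaves room for order $\log K$ levels. Appendix A gives the proof.

## 5 Reaching the Floor with Almost Linear State

**Theorem 5.1 (Coordination by repeated queries).** *Suppose $\|Ax-b\|\le2$ on $\mathcal X$, with any number of parties, and let $\delta\le\eta\le1$. There is a randomized protocol with at most $p^{C_\gamma\log K}\eta^{-2}$ rounds and $p^{1+\gamma}$ bits of coordinator state, in which each party keeps one weighted average of its own responses. For every selector, with probability at least $0.9$, these averages satisfy*
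$$F(\bar x)+\|A\bar x-b\|\le F^\star+(1+\eta)\delta .$$

Any feasible recovery that costs at most $\|A\bar x-b\|$ therefore gives regret $(1+\eta)\delta$. In $\mathcal C_p$, the output $(\bar x_1,-\bar x_1)$ is such a recovery. The coordinator can keep $\bar x_1$ itself, so the protocol is strict.

**Storing prices in place of responses.** Progress requires the shape of a dual sublevel set, which has order $p^2$ parameters. We represent it by *clusters*. A cluster consists of a stored price and offsets read from the public tape. Its response differences are requested again whenever they are needed.

**Choosing a cluster.** Nearby prices usually give little information, because the dual may be affine there. We minimize an average of randomly translated copies of the dual, with a random linear term added. A determinant expansion shows that, at the minimizer, $p$ different copies tend to contribute one direction of curvature each. Their responses reveal many independent directions at the cost of a few stored vectors.

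**Why the exponent is logarithmic.** About $p^{\gamma/2}$ clusters, up to logarithms of the precision, reduce the distortion of a sublevel set from $\beta$ to $\beta^{1-c}$. Using them multiplies the cost of a query by $\mathrm{poly}(p)$. After $O_\gamma(\log K)$ steps, the remaining problem is polynomially conditioned. Appendices B–D give the proof.

## 6 Discussion and Conclusion

For coupled preferences, state and fidelity interact. With subquadratic state and polynomially many rounds, response error can be amplified by a power of $1/\delta$. Removing that amplification takes $p^{\Theta_\gamma(\log K)}$ rounds.

The law is sharp up to constants in the exponent, and our $C_\gamma$ is exponential in $1/\gamma$. The protocol is not intended as a practical method. The lower bound redraws response errors in every round. It does not settle whether exact responses permit polynomially many queries with subquadratic state.

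## APPENDIX GUIDE

Appendix A proves Theorem 4.2. Appendix B collects procedures with small state. Appendix C constructs clusters, and Appendix D uses them to prove Theorem 5.1. The letter $C$ denotes absolute constants, and $\mathrm{poly}$ denotes a factor $p^C$.

## A THE LOWER BOUND

### A.1 Few products give few null directions

Let $G$ be a $\nu\times m$ standard Gaussian matrix and $\Sigma=G^\top G$. An algorithm requests products $\Sigma q_1,\dots,\Sigma q_T$ adaptively. We may take the queries to be orthonormal. By the adaptive Bartlett decomposition (see Braverman et al., 2020), the answers can be generated as
$$\Sigma q_t=\sum_{s\le t}\langle u_s,q_t\rangle u_s,\qquad u_s=\rho_sq_s+g_s .$$
Here $\rho_s^2\sim\chi^2_{\nu-s+1}$, and $g_s$ is standard Gaussian in $\{q_1,\dots,q_s\}^\perp$. Both are drawn afresh. To see this, rotate the unused rows of $G$ so that only one has a component along $q_s$, and reveal that row.

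The transcript law $\mathbb P_\nu$ depends on $\nu$ only through the $\rho_s$. For $T,j\le\nu/4$, it follows that
$$\mathbb E_{\nu-j}\Big(\frac{d\mathbb P_\nu}{d\mathbb P_{\nu-j}}\Big)^2\le\prod_{n=\nu-T+1}^{\nu}\frac{\Gamma(\frac{n+j}2)\Gamma(\frac{n-j}2)}{\Gamma(\frac n2)^2}\le e^{CTj^2/\nu}.\tag{1}$$

**Lemma A.1.** *Let $O$ be the first $m$ rows of a uniform orthogonal $p\times p$ matrix, and let $G$ be an independent $m\times m$ standard Gaussian matrix. Let $\sqrt p\le T\le m/8$ and $k=\lceil T^2/m\rceil$, with $Tk\log p\le p^2$. An algorithm requests $T$ products with $O^\top G^\top GO$. Let $W$ be the span of its queries. Except with probability $p^{-Tk/8}$, some subspace $W_0$ of dimension less than $k$ satisfies*
$$\mathrm{dist}(x,W_0)\le p^3\|Ox\|\qquad(x\in W).$$

*Proof.* If the conclusion fails, then $\|Ox\|\le p^{-3}\|x\|$ on a $k$-dimensional subspace of $W$.

Apply the full orthogonal matrix, so that queries become $(y,z)$ and answers become $(\Sigma y,0)$. Reveal this rotation only on the span of earlier queries and answers. On the orthogonal complement it remains a uniform isometry. We can thus generate the process using independent standard Gaussian vectors $v_1,\dots,v_T$, independent of $G$, such that query $t$ lies in the span of $v_1,\dots,v_t$ and the earlier answers. This is an adaptive query process for $\Sigma$.

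Let $V$ have columns $v_t$, and let $V'$ be its first $m$ rows. We have $\|V\|\le3p$ except with probability $e^{-p^2}$. Each rotated $x\in W$ equals $Vc$ plus a combination of answers, and answers have no $z$-component. Failure therefore gives a $k$-dimensional space of vectors $c$ with
$$\mathrm{dist}\big(V'c,\ \mathrm{span}\{\Sigma y_t\}\big)\le6p^{-2}\|c\|.\tag{2}$$

Evaluate (2) under $\mathbb P_{m-2T}$. The answers are then orthogonal to $\ker G$, which has dimension $2T$ and is independent of $V$. Projecting $V'$ onto this kernel gives a $2T\times T$ Gaussian matrix with $k$ singular values at most $6p^{-2}$.

Every $k$-dimensional subspace has a basis that is the identity on some $k$ coordinates and has all entries in $[-1,1]$: choose a maximal minor. Hence some $k$ columns are each within $1/p$ of the span of the other $T-k$. This has probability at most $T^kp^{-Tk}$.

Cauchy–Schwarz and (1) bound the original probability by $(e^{CT^3/m}T^kp^{-Tk})^{1/2}+e^{-p^2}\le p^{-Tk/8}$. □

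### A.2 Two worlds behind $r$ levels

Put $m=\lfloor p/(10^4r)\rfloor$ and
$$\Lambda=(30\delta)^{-3^{-r}},\qquad w_j=\delta\Lambda^{3^{r+1-j}}\quad(0\le j\le r+1),\qquad\varepsilon=w_{r+1}=\delta\Lambda .$$
Then $w_1=1/30$ and $\Lambda\ge p^{r+10}$. For a price $\lambda$, write $x=(1,\lambda_2,\dots,\lambda_p)$.

For $j<r$, let $B_j=m^{-1/2}G_jO_j$, with independent matrices as in Lemma A.1. At the last level, let
$$B_rx=m^{-1/2}[\,g\ \ G_r\,](x_1/p^2,x_2,\dots,x_{m+1})^\top,$$
where $[\,g\ \ G_r\,]$ is an independent $m\times(m+1)$ standard Gaussian matrix. Define $O_r=\sqrt m\,G_r^{-1}B_r$.

Standard Gaussian singular value bounds give the following with probability $1-o(1)$.

- For every $j$, $\|B_j\|\le3$ and $\sqrt m\,\|G_j^{-1}\|\le p^{3/2}$.
- In the matrix formed by stacking the $O_j$, the first column has norm at most $1/20$. The other columns form a matrix with least singular value at least $1/2$.

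We work on this event. The equations $O_jx=0$ then define an affine space $\mathcal N$ of vectors $(\lambda_2,\dots,\lambda_p)$, at distance $d_0\le1/10$ from zero.

For $\sigma\in\{-1,+1\}$, define
$$h_\sigma(\lambda)=\max\Big\{\|\lambda\|-\tfrac12,\ w_1\|B_1x\|,\dots,w_r\|B_rx\|,\ \varepsilon(1+\sigma\lambda_1/4)\Big\}.$$
This function is convex and $1$-Lipschitz. Outside $\mathbb B$ it equals its first term. The parties' costs on $\mathbb B$ are
$$f_1(y)=\max_{\lambda\in\mathbb B}\{-\langle\lambda,y\rangle-h_\sigma(\lambda)\},\qquad f_2(y)=\max_{\lambda\in\mathbb B}\{-\langle\lambda,y\rangle-\tfrac\varepsilon2\|\lambda\|^2\}.$$
Both are $1$-Lipschitz. Party 1 has conditional optimal value $-h_\sigma(\lambda)$. Party 2 is public and responds exactly.

**The selector.** Outside $\mathbb B$, party 1 returns $-\lambda/\|\lambda\|$. Inside, add independent uniform $[0,\delta/2]$ variables to the terms of $h_\sigma$ and select the largest. Return minus its gradient. Unless the first term was selected, add a uniform vector from $(\delta/4)\mathbb B$.

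The selection and the added vector each contribute conditional error at most $\delta/2$. The perturbed maximum may be reported as the value.

**No output serves both worlds.** The optimal price $\lambda^\sigma$ lies in $\mathbb B$ and minimizes $h_\sigma(\lambda)+\varepsilon\|\lambda\|^2/2$ there. Choosing $\lambda_1=-\sigma/4$ and the nearest point of $\mathcal N$ gives the value $\varepsilon(1-\frac1{32}+\frac12d_0^2)\le\varepsilon$.

Hence $\|O_jx\|\le p^{3/2}\Lambda^{-2}$ at the optimum, so its last coordinates are within $o(1)$ of $\mathcal N$. Its value is therefore at least
$$\varepsilon\big(1-\tfrac1{32}+\tfrac12(\lambda^\sigma_1+\sigma/4)^2+\tfrac12d_0^2-o(1)\big).$$
It follows that $\lambda_1^\sigma=-\sigma/4+o(1)$.

The regret of $(-y,y)$ is at least party 2's conditional error at $\lambda^\sigma$. That error is $f_2(y)+\langle\lambda^\sigma,y\rangle+\varepsilon\|\lambda^\sigma\|^2/2$. Bound $f_2$ below using the midpoint of the two prices. The average regret over the two worlds is then at least
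$$\varepsilon\|\lambda^+-\lambda^-\|^2/8\ \ge\ \varepsilon/50\ \ge\ \delta^{1-3^{-r}}/160.\tag{3}$$

### A.3 Proof of Theorem 4.2

Call a price *$j$-deep* if it lies in $\mathbb B$ and $w_i\|B_ix\|\le6w_{j+1}$ for all $i\le j$. On $\mathbb B$, the terms after level $j$ are at most $5w_{j+1}$. They affect the response only at $j$-deep prices. In particular, only $r$-deep prices reveal anything about $\sigma$.

Put
$$T=\lceil(p^{2-\gamma}m)^{1/3}\rceil,\quad k=\lceil T^2/m\rceil,\quad n=\lceil p^{\gamma/4}\rceil,\quad s_j=p^6w_{j+1}/w_j=p^6(\delta/w_{j+1})^2.$$
Lemma A.1 applies, and $Tk\ge p^{2-\gamma}\ge S$. Also $T>4Kkn$, because $T/k\ge p^{\gamma/3}/(Cr)$.

Divide time into consecutive *$j$-windows* of $n^j$ rounds. We prove that, with probability $1-o(1)$, the following holds for all $j<r$:

> $(\mathrm H_j)$ In each $j$-window, the vectors $x$ of all $j$-deep prices lie within $s_j$ of a subspace of dimension at most $k$.

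The case $j=0$ is immediate.

**Simulating a window.** Fix $1\le j\le r$, a $j$-window, and its initial state. Start with $W=\{0\}$. At a $(j-1)$-deep price, add $x$ to $W$ if $\mathrm{dist}(x,W)>ps_{j-1}$. Then evaluate level $j$ at the projection $\hat x$ of $x$ onto $W$. At other prices, omit level $j$ and all later terms. Abort if $\dim W$ reaches $T$.

Given the other matrices, this simulation uses at most $T$ products with $B_j^\top B_j$.

Replacing $x$ by $\hat x$ changes the value of level $j$ by at most $3w_jps_{j-1}\le3p^7\delta/\Lambda$. When that level is selected, its value is at least $\varepsilon/2$. Its gradient then changes by at most
$$36w_j^2\,ps_{j-1}/\varepsilon=36p^7\delta/\Lambda .$$
The selector's noise makes the real and simulated responses $O(p^8/\Lambda)$-close in total variation. Over all levels and rounds, the coupling failures have total probability $O(rQp^8/\Lambda)=o(1)$.

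**No abort occurs.** Suppose the coupling holds and $(\mathrm H_{j-1})$ is true. The $(j-1)$-deep vectors in the window lie within $s=s_{j-1}$ of a subspace of dimension $kn$.

If $T$ of them were added, their Gram–Schmidt lengths would exceed $ps$. Comparing the product of these lengths with the product of the singular values gives
$$(ps)^T\le(2\sqrt T)^{kn}(s\sqrt T)^{T-kn}.$$
Since $s\ge2\delta^2$, this implies $T\le4Kkn$, a contradiction.

**The induction step.** Let $j<r$. Apply Lemma A.1 to the simulation from each of the $2^S$ initial states. A union bound over states, windows, and levels costs at most $rQ\,2^Sp^{-Tk/8}=o(1)$. The lemma thus applies to the actual initial state, even though that state depends on $B_j$.

A $j$-deep price is also $(j-1)$-deep, and it has $\|O_jx\|\le6p^{3/2}w_{j+1}/w_j$. Since $ps_{j-1}\le w_{j+1}/w_j$,
$$\mathrm{dist}(x,W_0)\le p^3(\|O_jx\|+ps_{j-1})+ps_{j-1}\le s_j .$$
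This proves $(\mathrm H_j)$.

**The last level.** The whole run is one $r$-window, and its initial state is independent of $B_r$. An $r$-deep price would give $\hat x\in W$ with $\hat x_1\ge1/2$ and $\|B_r\hat x\|\le p^{-10}$. This event is determined by the products requested in the simulation.

Append one Gaussian row to $[\,g\ \ G_r\,]$. By (1), this changes the transcript law by $o(1)$ in total variation. The resulting square matrix, divided by $\sqrt m$, has least singular value at least $p^{-2}$ with probability $1-o(1)$. Then $\|B_r\hat x\|\ge p^{-4}/2$, which excludes the event.

With probability $1-o(1)$, no $r$-deep price is queried and the two worlds produce the same output. By (3), that output has the stated regret in at least one world. Fixing the sign, matrices, and selector noise by averaging proves the theorem. □

## B PROCEDURES WITH SMALL STATE

### B.1 Conventions

For a convex $h:\mathbb R^p\to\mathbb R$, an *oracle with error $e$* returns at $x$ some $g$ with
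$$h(x')\ge h(x)+\langle g,x'-x\rangle-e\qquad\text{for all }x'.$$
Its answers may vary between calls. Affine changes of coordinates preserve $e$.

The *gap* of $x$ is $h(x)-\min h$, and $Z_a(h)$ is the set of points with gap at most $a$. Call $h$ *$(a,\beta)$-round* if $\mathbb B\subseteq Z_a$ and $Z_1\subseteq\beta\mathbb B$, where $a,\beta\ge1$. Convexity then gives
$$Z_t\subseteq(2t-1)\beta\mathbb B\qquad(t\ge1).\tag{4}$$
An affine map $\Phi$ is a *tight frame* if $\Phi(\mathbb B)\subseteq Z_1\subseteq\Phi(p^5\mathbb B)$. A frame is stored as a short record from which its entries can be recomputed using the oracle.

Let $L=\log(1/\delta)$. Numbers are stored with $\lceil L^3\rceil$ binary digits on each side of the point. In a successful run, all points, Lipschitz constants, and condition numbers below are at most $2^{O_\gamma(L^2)}$. Rounding therefore adds negligible error on the bounded regions where oracle inequalities are used. The error requirements leave room for this, and we suppress it.

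Random variables are read from tape positions determined by the program counters, so a recomputation uses the same variables. Every procedure is cut off at its stated budget.

### B.2 Four elementary tools

**Lemma B.1 (Descent).** *Suppose $\mathbb B\subseteq Z_a(h)$ and a minimizer lies in $\beta\mathbb B$. For $0<\xi\le a$, a point with gap at most $\xi+e$ can be found with $O((a\beta/\xi)^2)$ calls and $O(1)$ stored vectors.*

*Proof.* Put $\theta=\xi/(2a)$ and $y=(1-\theta)x^\star$, so that $y+\theta\mathbb B\subseteq Z_{\theta a}$. Let $\omega_t=1/(a+\|g_t\|)$. The oracle inequality on this ball gives
$$\omega_t\langle g_t,x_t-y\rangle\ge\omega_t\big(\mathrm{gap}(x_t)-e-\xi\big)+\theta .$$
Run projected gradient descent on $\beta\mathbb B$ with the vectors $\omega_tg_t$. After $O(\beta^2/\theta^2)$ steps, the left side has average at most $\theta$. Return the $\omega$-weighted average of the iterates. □

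**Lemma B.2 (Consistent rereading).** *Suppose $n$ numbers can be recomputed, and all readings of each lie in an interval of length $\zeta$. Using $O(n^2)$ readings, one can find and store $O(\log n)$ bits that make all later readings round to the same values. The rounding error is $O(n\zeta)$.*

*Proof.* Take a grid of spacing $4(n+1)\zeta$ and its $n+1$ shifts by multiples of $4\zeta$. Accept a shift if one reading of each number is more than $\zeta$ from the grid. Each number can reject at most one shift. Round down to an accepted grid. □

**Lemma B.3 (Linear algebra).** *Let $G\succ0$ be a $p\times p$ matrix of $O(L^3)$-bit numbers that can be recomputed exactly. There is a matrix $T$ with $T^\top GT=I$ whose entries can be computed to working precision with $\mathrm{poly}$ recomputations and $O(pL^3)$ bits.*

*Proof.* Take the inverse transpose of the Cholesky factor. Each entry is a cofactor divided by the square root of a product of two leading minors. After clearing denominators, each determinant has $O(pL^3)$ bits.

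Modulo a prime larger than $p$, compute the traces of matrix powers by repeated matrix–vector products, and apply Newton's identities. Polynomially many primes of $O(\log p)$ bits determine the determinant by Chinese remaindering. □

The same applies to $T^{-1}=T^\top G$, and to $GT$, which satisfies $(GT)(GT)^\top=G$.

**Lemma B.4 (Random tilts).** *Suppose $f-\langle\theta,\cdot\rangle$ has a minimizer in a fixed ball of radius $D$ for every $\theta\in\theta_0+[-2\sigma,2\sigma]^p$. If $\theta$ is uniform on $\theta_0+[-\sigma,\sigma]^p$ and $\xi\le\sigma^2$, then*
$$\mathbb E\,\mathrm{diam}\,Z_\xi(f-\langle\theta,\cdot\rangle)\le p\sqrt\xi\,(2+D/\sigma).$$

*Proof.* Center the ball at zero and put $t=\sqrt\xi$. The width in coordinate $i$ is at most
$$[f^*(\theta+te_i)+f^*(\theta-te_i)-2f^*(\theta)+2\xi]/t.$$
The conjugate $f^*$ is $D$-Lipschitz on the larger cube. Integrating over $\theta_i$ bounds the mean second difference by $t^2D/\sigma$. Sum over $i$. □

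### B.3 Frames at polynomial distortion

Fix a sufficiently large absolute constant $\alpha$, and a failure probability $\epsilon_0\in[e^{-p},1/2]$.

**Lemma B.5.** *Let $h$ be $(a,\beta)$-round, with $a\le p\le\beta$ and oracle error at most $\beta^{-\alpha}$. With probability $1-\epsilon_0$, one can construct a tight frame whose record has $O(pL^3)$ bits. Construction and evaluation use $(\beta/\epsilon_0)^C$ calls and $O(pL^3)$ bits.*

*Proof.* Define
$$U(x)=\min_y\{h(y)+\|x-y\|^2\}+\|x\|^2/\beta^2,$$
and let $X_1,\dots,X_n$ be $n=Cp$ independent samples from the density proportional to $e^{-U}$.

*The samples span $Z_1$.* Let $y\in Z_1(h)$, so $U(y)\le\min U+2$. The map $x\mapsto x+(y-x)/p$ raises $U$ by at most $2/p$ and has Jacobian at least $1/4$. For every affine function $\ell$, a change of variables gives
$$\mathbb E\,\ell(X+(y-X)/p)^2\le11\,\mathbb E\,\ell(X)^2 .$$
Hence $|\ell(y)|\le5p\|\ell(X)\|_2$.

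Log-concavity gives $\|\ell(X)\|_4\le C\|\ell(X)\|_2$. By Paley–Zygmund, $|\ell(X)|\ge\|\ell(X)\|_2/2$ with constant probability. Complements of slabs have VC dimension $O(p)$. The ε-net theorem (Haussler & Welzl, 1987) therefore gives, with probability $1-\epsilon_0/4$,
$$\sup_{Z_1}|\ell|\le10p\max_j|\ell(X_j)|\qquad\text{for every affine }\ell .\tag{5}$$
The set $Z_1$ contains a ball of radius $1/p$. Thus (5) holds with constant $20p$ for any points $\hat X_j$ within $1/(20p^2)$ of the $X_j$.

*The samples have small gap.* Scaling about the minimizer gives $\mathbb E\,e^{(U-\min U)/2}\le2^p$. Also $\min U\le\min h+a$. With probability $1-\epsilon_0/4$, all $\hat X_j$ therefore lie in $Z_\mu+(\mu-1)\mathbb B$ for some fixed $\mu=Cp$. It follows that $\hat X_j/\mu\in Z_\mu$.

*The frame.* Let $\bar X$ be the mean of the $\hat X_j$. Choose $E$ with $EE^\top=\sum_j(\hat X_j-\bar X)(\hat X_j-\bar X)^\top$. Find $x^\circ\in Z_{1/2}$ by Lemma B.1, and set
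$$\Phi(u)=\Big(1-\frac1{2\mu}\Big)x^\circ+\frac1{2\mu^2}\Big(\bar X+\frac{Eu}{2n}\Big).$$
The ellipsoid $\bar X+E\mathbb B/(2n)$ lies in the convex hull of the $\hat X_j$, so $\Phi(\mathbb B)\subseteq Z_1$. By (5), $Z_1\subseteq\bar X+20pE\mathbb B$. Hence $Z_1\subseteq\Phi(160pn\mu^2\mathbb B)\subseteq\Phi(p^5\mathbb B)$.

*Recomputing the samples.* The function $U$ is $4$-smooth and $2\beta^{-2}$-strongly convex. After $j$ Langevin steps of size $\tau\le1/4$, the Wasserstein error is at most $(1-2\tau/\beta^2)^j$ times its initial value, plus $C\beta^2\sqrt{\tau p}$ (Dalalyan & Karagulyan, 2019, Theorem 1). Thus $(\beta/\epsilon_0)^C$ steps from zero give the required accuracy with probability $1-\epsilon_0/4$.

Lemma B.1 computes the proximal point, and hence $\nabla U$, to error $C\beta^{-\alpha/2}$. Each gradient step is a contraction. Every rerun with the same tape is therefore within $C\beta^{2-\alpha/2}$ of the run with exact gradients. For large $\alpha$, Lemma B.2 makes the $\hat X_j$ exactly reproducible at the required accuracy. Lemma B.3 evaluates $E$. Only $x^\circ$ and the grid shift are stored. □

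## C STORING A SHAPE BY CLUSTERS

Put $J=\lceil2/\gamma\rceil$, $c=1/(800\cdot8^J)$, and $\beta_*=p^{C8^J}$ with $C$ large. Let $\mathrm{Frame}(\beta)$ denote the procedure, completed in Appendix D, that finds a tight frame for an $(a,\beta)$-round function with error at most $\beta^{-\alpha}$.

**Frames give accurate minimizers.** Suppose $h$ is $(a,\beta)$-round and $x$ has gap at most $\theta\le1$. Then
$$u\mapsto\theta^{-1}h\big((1-\theta/a)x+(\theta/a)u\big)\tag{6}$$
is $(2,2a\beta/\theta)$-round, with oracle error $e/\theta$. Descent in a tight frame for (6) gives a point with gap at most $\theta/2$ for $h$. Start with a frame for $h$ itself and repeat. This reaches gap $\theta$ using $O(\log(2/\theta))$ frames. Each frame is discarded before the next is built.

**Proposition C.1 (Compression).** *Let $h$ be $(a,\beta)$-round, with $a\le p-1$, $\beta\ge\beta_*$, and error at most $\beta^{-\alpha}$. One can construct an affine map $\Phi$ such that $h\circ\Phi$ is $(a+1,\beta^{1-c})$-round. Its record has $O_\gamma(p^{1+1/J}L^3(L+\log(1/\epsilon_0)))$ bits, and its evaluation uses $\mathrm{poly}$ oracle calls.*

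*The construction makes $\mathrm{poly}$ calls to $\mathrm{Frame}(\sqrt\beta)$, on oracles that each use $\mathrm{poly}$ calls to $h$. It evaluates the returned frames $\mathrm{poly}$ times. Apart from failures of these calls, it fails with probability at most $\epsilon_0$.*

The rest of this appendix proves the proposition.

### C.1 A temporary frame

Put $R=\beta^{1/200}$ and $f=h+\|\cdot\|/R$. Then $f$ is $(a+1,(a+1)R)$-round. Obtain a tight frame $u\mapsto x_*+Vu$ for $f$, and translate $x_*$ to zero. Write $H=(VV^\top)^{-1}$ and $|x|=\|V^{-1}x\|$. By (4),
$$(\mathrm{poly}\,R^2)^{-1}I\preceq H\preceq\mathrm{poly}\cdot I .$$
This frame is expensive to evaluate. We replace it with a less accurate one that needs only $\mathrm{poly}$ calls. Cubes of tilts $\theta$, and dual norms, will refer to the coordinates $V^\top\theta$.

**Bounding the responses.** Draw $\theta_0$ uniformly from $[-p^{-7},p^{-7}]^p$. By (4), the gap of $f$ is at least $|x|/(2p^5)-1/2$. For tilts in the doubled cube, all points with gap at most one therefore have $|x|\le10p^5$.

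Choose $\xi=p^{-C}$ small. Lemma B.4 gives, with probability at least $1/2$,
$$Z_\xi(f-\langle\theta_0,\cdot\rangle)\text{ has }|\cdot|\text{-diameter at most }1/100 .\tag{7}$$
Find a point $x_0$ in this set by descent in the frame. Define the convex function
$$\psi(x)=\min_{0\le t\le1}\{f(x-tx_0)+2t\}.$$
On $|x-x_0|\le1$ we have $\min f\le\psi\le\min f+3$. Hence all oracle answers for $\psi$ on $|x-x_0|\le1/2$ have dual norm at most $8$.

To obtain an oracle for $\psi$, bisect $t$ according to the sign of $\langle g,x_0\rangle-2$. Combine the two final answers so that $\langle g,x_0\rangle=2$. If the signs select an endpoint, use its answer. Substitution in the oracle inequality shows that the error is unchanged up to rounding. This oracle needs $x_0$ but not $V$.

Since $\langle\theta_0,x_0\rangle\le1$, the functions $\psi-\langle\theta_0,\cdot\rangle$ and $f-\langle\theta_0,\cdot\rangle$ have the same minimum. Under (7), the $\xi$-sublevel set of the former lies within $1/50$ of $x_0$.

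Let $\kappa_s$ be a fixed smooth product density, rescaled to $[-s,s]^p$. Put $\kappa=\kappa_\rho$, with $\rho=p^{-C}$ so small that $|z|\le\xi/50$ on its support. Put $\sigma=\xi/p$ and $\Theta=\theta_0+[-\sigma,\sigma]^p$.

Consider any average of translates of $\psi$ by such offsets $z$, tilted by any $\theta$ in the doubled cube. On $|x-x_0|\le1/4$, it differs from $\psi-\langle\theta_0,\cdot\rangle$ by a constant plus at most $\xi/4$. Under (7), its gap on $|x-x_0|=1/20$ is at least $\xi/2$, and its minimizers lie inside that sphere. After translating by $x_0$ and scaling space by a factor $\mathrm{poly}$, it is $(4,\mathrm{poly}\,R)$-round.

### C.2 One cluster

Fix $t$ with $p^C\le t\le R^{1/16}$, and put $s=t^{-3}$. A *cluster of scale $t$* uses a fresh $\theta_0$ and is formed as follows.

1. **Choose the center.** Draw $\theta$ uniformly from $\Theta$, and draw $z_1,\dots,z_N$ from $\kappa$, where $N=\mathrm{poly}$ is large. Use (6) to find $\hat x$ with gap at most $R^{-50}$ for
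$$\frac1N\sum_i\psi(x+z_i)-\langle\theta,x\rangle .\tag{8}$$
Under (7), the frames needed have distortion at most $\sqrt\beta$ and oracle error at most $\beta^{-\alpha/2}$.

2. **Choose the addresses.** Draw $v_{i1},v_{i2},v_{i3}$ from $\kappa_s$. The addresses are $\hat x+z_i-v_{i1}+v_{i2}$ and $\hat x+z_i-v_{i1}+v_{i3}$.

3. **Test stability.** At each address $q$ and for each coordinate $j$, query $\psi$ at $q\pm R^{-10}e_j$. Discard the cluster if the two $j$th coordinates differ by more than $R^{-6}$, or if $|\hat x-x_0|>1/4$.

4. **Store it.** Keep $x_0$, $\hat x$, and a grid shift from Lemma B.2. Let $d_i$ be the difference of the rounded answers at the two addresses with index $i$.

Oracle answers satisfy $\langle g-g',x-x'\rangle\ge-2e$. Step 3 therefore confines every future answer at an address to coordinate intervals of length $2R^{-6}$. Every retained $d_i$ is exactly reproducible and satisfies $d_id_i^\top\preceq CH$, whether or not (7) holds.

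**Lemma C.2 (Many independent differences).** *Let $Y$ be a subspace of dimension $k\ge1$, fixed before the cluster is drawn, on which $H\succeq t^{-2}I$. With probability at least an absolute constant, the cluster is retained and contains at least $k/48$ differences with the following property. After relabeling them, there are unit vectors $y_i\in Y$ with*
$$|\langle d_i,y_i\rangle|\ge t^{-6}/2,\qquad|\langle d_j,y_i\rangle|\le R^{-3}\quad(j<i).$$

*Proof.* Condition on (7) and $x_0$. For the analysis, replace $\psi$ by a smooth strongly convex function within $R^{-60}$ of it on $|x-x_0|\le1$. Let $x$ be the exact minimizer of the resulting problem (8). Write
$$B(x)=\int\nabla^2\psi(x+z)\kappa(z)\,dz,\qquad a(z,\iota)=\nabla^2\psi(x+z)^{1/2}e_\iota\quad(1\le\iota\le p).$$

**Step 1: different translates supply the curvature.** Changing variables from $\theta$ to $x$ gives the joint density of $(x,z_1,\dots,z_N)$:
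$$\frac{\mathbf 1\{\frac1N\sum_i\nabla\psi(x+z_i)\in\Theta\}}{\mathrm{vol}\,\Theta}\,\det\Big(\frac1N\sum_i\nabla^2\psi(x+z_i)\Big)\prod_i\kappa(z_i).\tag{9}$$

Compare it with the following reference experiment. Draw $\theta'$ from $\Theta'$, the cube $\Theta$ shrunk about its center by $1-1/p$. Let $x$ solve $\int\nabla\psi(x+z)\kappa(z)\,dz=\theta'$. Thus $x$ has density $\det B(x)/\mathrm{vol}\,\Theta'$ on its range.

Choose $p$ of the $N$ indices uniformly. Give them pairs $\omega_j=(z_j,\iota_j)$ with density
$$\frac{\det[a(\omega_1),\dots,a(\omega_p)]^2}{p!\,\det B}\prod_j\kappa(z_j).\tag{10}$$
Draw the other offsets independently from $\kappa$.

Expand the determinant in (9) by Cauchy–Binet, and keep the terms that use $p$ different offsets. On the event indicated in (9), that density is at least the reference density times
$$\frac{N(N-1)\cdots(N-p+1)}{N^p}\Big(1-\frac1p\Big)^p\ge\frac18 .$$
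Given $x$ and the $p$ chosen offsets, the indicated event has probability at least $1/2$. This follows from Chebyshev's inequality, since the gradients have dual norm at most $8$ and $N$ is large. It therefore suffices to find the required differences among the $p$ chosen offsets in the reference experiment.

In frame coordinates, the map $\theta'\mapsto x$ has Jacobian $(V^\top BV)^{-1}$ and range of diameter at most one. Integrating its diagonal entries gives $\mathbb E\,\mathrm{tr}(V^\top BV)^{-1}\le p/\sigma$. With probability at least $1/2$,
$$B\succeq H/\mathrm{poly}.\tag{11}$$
Fix such an $x$.

**Step 2: curvature is visible at nearby addresses.** Fix a unit vector $y\in Y$. Put $\phi(z)=\langle y,\nabla\psi(x+z)\rangle$, and let $\partial$ denote differentiation along $y$. Then $\partial\phi\ge0$, and (11) gives $B_y:=y^\top By\ge t^{-2}/\mathrm{poly}$.

Suppose $z$ has density $\partial\phi\cdot\kappa/B_y$. We claim that
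$$\Pr\big(|\phi(z-v_1+v_2)-\phi(z-v_1+v_3)|>t^{-6}\big)\ge1/4 .\tag{12}$$

For a Lipschitz weight $\varpi\ge0$ supported near the support of $\kappa$, integration by parts gives
$$\int\mathrm{tr}\,\nabla^2\psi(x+z)\,\varpi(z)\,dz\le\mathrm{poly}\int\|\nabla\varpi\| .\tag{13}$$
Substitute $w=z-v_1$ and write $\phi_i(w)=\phi(w+v_i)$. The probability in (12), multiplied by $B_y$, is
$$\mathbb E_v\int\mathbf 1\{|\phi_2-\phi_3|>t^{-6}\}\,\partial\phi_1\,\kappa(w+v_1)\,dw .$$
Replacing $\kappa(w+v_1)$ by $\kappa(w)$ changes this by at most $\mathrm{poly}\cdot s$. This uses (13) for translates of $\|\nabla\kappa\|$.

Let $\bar\phi$ be the pointwise median of $\phi_1,\phi_2,\phi_3$. Integrating by parts,
$$\int\partial\bar\phi\,\kappa=B_y-\int(\bar\phi-\phi)\,\partial\kappa\ge B_y-\mathrm{poly}\cdot s .$$
For the inequality, use $|\bar\phi-\phi|\le\sum_i|\phi_i-\phi|$, bound each term by integrating the Hessian trace along $v_i$, and apply (13) to translates of $|\partial\kappa|$.

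Almost everywhere, $\partial\bar\phi\le\sum_i\mathbf 1\{\phi_i=\bar\phi\}\partial\phi_i$. The three offsets are exchangeable, so
$$\mathbb E_v\int\mathbf 1\{\phi_1=\bar\phi\}\,\partial\phi_1\,\kappa\ge B_y/3-\mathrm{poly}\cdot s .$$

If $\phi_1$ is the median and $|\phi_2-\phi_3|\le t^{-6}$, then $|\phi_1-\phi_2|\le t^{-6}$. Fix $w$ and $v_2$, and integrate over $v_1$ along lines parallel to $y$. Since $\phi_1$ is monotone on each line,
$$\mathbb E_v\int\mathbf 1\{|\phi_1-\phi_2|\le t^{-6}\}\,\partial\phi_1\,\kappa\le2t^{-6}\int|\partial\kappa_s|\le\mathrm{poly}\cdot t^{-6}/s .$$
All error terms are at most $\mathrm{poly}\cdot t^{-3}$. Their sum is below $B_y/12$ because $t\ge p^C$. This proves (12).

**Step 3: the visible directions are independent.** The law (10) is the determinantal process for the function space $\{\langle y,a(\cdot)\rangle:y\in\mathbb R^p\}$. We use two published facts.

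- The process for a subspace can be coupled as a subset of the process for the whole space (Lyons, 2014, Theorem 2.7; Goldman, 2010, for continuous ground sets).
- Its points can be drawn sequentially (Hough et al., 2006). The next point has density proportional to $\sum_l\varphi_l^2$ relative to the ground measure. Here $(\varphi_l)$ is any orthonormal basis of the functions in the space that vanish at the earlier points.

Apply these facts to the subspace indexed by $Y$. After $j$ points, the next offset is a uniform mixture of the laws in Step 2. The mixture runs over any $B$-orthonormal basis of a $(k-j)$-dimensional subspace of $Y$.

Choose this basis so that at least $k-2j$ of its vectors are orthogonal to the $j$ gradient differences already drawn. For $j\le k/3$, such a vector is chosen with probability at least $1/2$. By (12), with conditional probability at least $1/8$, the new difference has component larger than $t^{-6}$ along a unit vector of $Y$ orthogonal to all earlier differences.

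Over $\lceil k/3\rceil$ steps, at least $k/48$ succeed with probability at least $1/16$. By Step 1, this also happens with constant probability in the actual experiment.

**Step 4: returning to oracle answers.** Lemma B.4, applied to (8), gives $\|\hat x-x\|\le R^{-22}$ except with probability $1/R$. Let $q$ be an address formed with $x$ in place of $\hat x$. The actual answers then have error at most $R^{-21}$ for the smoothed $\psi$ at $q$ and at $q\pm R^{-10}e_j$.

Their $j$th coordinates lie, up to $R^{-11}$, between the values $\partial_j\psi(q\pm2R^{-10}e_j)$. Given the other variables, $q$ has a translated density $\kappa_s$. This interval therefore has mean length at most $\mathrm{poly}\cdot R^{-10}/s\le R^{-9}$.

By Markov's inequality and a union bound, except with probability $O(1/R)$, all tests pass. On the same event, each $d_i$ is within $R^{-4}$ of its exact gradient difference. The stated inequalities follow. □

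### C.3 Combining clusters

Put $t_0=R^{1/2}$ and $t_j=t_{j-1}^{1/8}$. Put $M_0=1$ and $M_j=M_{j-1}t_{j-1}^2$. In stage $j=1,\dots,J$, draw $Cp^{1/J}\log(R/\epsilon_0)$ clusters of scale $t_j$.

Let $\Sigma_j$ be the sum of $dd^\top$ over all differences retained through stage $j$, and set
$$G_j=t_j^{-2}I+M_j\Sigma_j .$$
Choose $P=\mathrm{poly}$ with $\Sigma_J\preceq PH$ and $(PR^2)^{-1}I\preceq H\preceq PI$. The choice of $\beta_*$ makes $t_J$ larger than any fixed power of $P$ needed below.

We claim that $H-G_j$ has fewer than $p^{1-j/J}$ positive eigenvalues for $j\ge1$. Suppose $H-G_{j-1}$ has at most $n=p^{1-(j-1)/J}$, which is automatic for $j=1$.

Let $D$ be the sum of $dd^\top$ collected so far in stage $j$, and put $G'=pPG_{j-1}$. Since $D\preceq PH$, at most $n$ eigenvalues of $G'^{-1}D$ exceed $1/p$, and none exceeds $R^2$. Thus
$$\log\frac{\det(G'+D)}{\det G'}\le4n\log R .\tag{14}$$

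While the claim fails, there is a subspace $Y$ of dimension at least $np^{-1/J}$ on which $H\succeq t_j^{-2}I+M_j(\Sigma_{j-1}+D)$. For unit $y\in Y$,
$$y^\top(G'+D)y\le pP\big(t_{j-1}^{-2}+PM_{j-1}/M_j\big)=2pP^2t_j^{-16}.$$
Add the differences from Lemma C.2 in order. Each has $\langle d_i,y_i\rangle^2\ge t_j^{-12}/4$, which exceeds the current quadratic form at $y_i$. Each therefore at least doubles the determinant.

By (14), there can be only $O(p^{1/J}\log R)$ successful clusters while the claim fails. Successes have constant conditional probability. A Chernoff bound proves the claim for all stages, except with probability $\epsilon_0$.

For $j=J$ the claim gives $H\preceq G_J$. Since $M_J\le R^{8/7}$,
$$H\preceq G_J\preceq2P(R/t_J)^2H .\tag{15}$$

Undo the translation and set $\Phi(u)=x_*+Tu$, where $T^\top G_JT=I$. Then $\Phi(\mathbb B)\subseteq Z_1(f)\subseteq Z_{a+1}(h)$.

Also, $Z_{a+1}(f)$ contains both zero and $(R/\beta)Z_1(h)$. By (4), every $x\in Z_1(h)$ satisfies $|x-x_*|\le\mathrm{poly}\cdot\beta/R$. By (15), the new distortion is at most
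$$\mathrm{poly}\cdot\beta/t_J\le\beta/\sqrt{t_J}=\beta^{1-c}.$$

The record contains $x_*$ and the stored clusters. The temporary frame is discarded. Entries of $G_J$ are recomputed by querying the addresses again, and Lemma B.3 evaluates $T$. This proves Proposition C.1. □

## D PROOF OF THEOREM 5.1

### D.1 The recursion

For $\beta\le\beta_*$, $\mathrm{Frame}(\beta)$ is Lemma B.5. Otherwise it applies Proposition C.1, calls $\mathrm{Frame}(\beta^{1-c})$ on $h\circ\Phi$, and composes the two maps.

For $\beta\le1/\delta$, the recursion has depth $O_\gamma(\log K)$. The parameter $a$ grows by one per level and stays below $p$.

Each level multiplies the number of recursive calls, and the cost of an oracle call, by $\mathrm{poly}$. A frame returned by a recursive call is never used inside an oracle passed to another recursive call. The cost of Lemma B.5 therefore enters as a single factor.

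Take $\epsilon_0=p^{-C_\gamma\log K}$, small enough for a union bound over all calls here and in D.2. Construction and evaluation then use $p^{O_\gamma(\log K)}$ oracle calls. At any time, $O_\gamma(\log^2K)$ records and workspaces are held. The state is
$$O_\gamma(p^{1+1/J}L^C)\le p^{1+\gamma}.$$

### D.2 Approaching the floor

Add a public slack party with decision $s\in4\mathbb B$ and cost $\|s\|$. The negative dual becomes
$$h(\lambda)=-d(\lambda)+4(\|\lambda\|-1)_+ .$$
It is $(4,3)$-round. A response $x$ and the exact slack response $s$ give $g=b-Ax-s$, an oracle answer with error $\delta$. By weak duality,
$$F(x)+\|s\|\le F^\star+\delta+\langle\lambda,g\rangle .\tag{16}$$

Maintain an affine map $\Phi$ and a scale $\Delta$ such that $h\circ\Phi/\Delta$ is $(4,\beta)$-round, where $\beta^{-\alpha}=2\delta/\Delta$. Initially $\Phi$ is the identity and $\Delta=1$.

While $\beta>\beta_*$, apply Proposition C.1 to obtain a $(5,\beta^{1-c})$-round function. Find a point with gap at most $\theta=\beta^{-c/4}$. The frames required have distortion at most $\beta^{1-c/2}$ and error at most $\beta^{-\alpha+c/4}$, so they are available. Discard them and rescale by (6).

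The new scale is $\theta\Delta$, and the new parameter is $\beta^{1-c/(4\alpha)}$. This exceeds the new distortion $10\beta^{1-3c/4}$, so the invariant is preserved.

There are $O_\gamma(\log K)$ steps, and each multiplies the oracle cost by $\mathrm{poly}$. At the end, both $\beta$ and $\Delta/\delta$ are at most $p^{O_\gamma(1)}$.

### D.3 Recovering the allocation

Let $u_t$ and $\tilde g_t$ denote queries and answers for the final function $h\circ\Phi/\Delta$, whose error is at most one. Each corresponds to one price $\lambda_t=\Phi(u_t)$. Responses used only to recompute $\Phi$ receive weight zero.

**Averaging.** Put $D_0=12\beta$, $D_1=2D_0^2$, and $\theta=\eta\delta/(24\Delta)$. Run projected gradient descent on $D_1\mathbb B$ with the vectors $\omega_t\tilde g_t$, where $\omega_t=1/(1+\|\tilde g_t\|)$. After $T=O(D_1^2/\theta^2)$ steps,
$$\sum_t\omega_t\langle\tilde g_t,u_t-u\rangle\le\theta T\qquad(u\in D_1\mathbb B).$$
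Since $\mathbb B\subseteq Z_4$, we have $\langle\tilde g_t,u_t\rangle\ge\|\tilde g_t\|-5$. Taking $u=0$ gives $\sum_t\omega_t\ge T/12$.

Normalize the weights to $\mu_t$, and put $\varrho=\sum_t\mu_t\tilde g_t$. Then
$$\sum_t\mu_t\langle\tilde g_t,u_t\rangle+D_1\|\varrho\|\le12\theta .\tag{17}$$

**Removing the imbalance.** Query $u=-D_0\varrho/\|\varrho\|$. By (4), this point has gap larger than $6$, so its answer satisfies $\langle\tilde g,u\rangle\ge\|\tilde g\|+1$. Add the response with weight $\|\varrho\|/(D_0\|\tilde g\|)$.

This multiplies $\|\varrho\|$ by at most $1-1/D_1$. It increases the first sum in (17) by at most $\|\varrho\|$. Hence (17) is preserved. After $O_\gamma(D_1L^2)$ repetitions, the weighted sum $\bar g$ of the original vectors $g_t$ satisfies
$$(1+\|\Phi(0)\|)\,\|\bar g\|\le\eta\delta/4 .$$

The total weight is at least one, so both bounds survive normalization. Each weight can be announced after its response, and each party keeps its weighted average. Averaging (16) and using convexity gives
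$$F(\bar x)+\|A\bar x-b\|\le F^\star+\delta+12\theta\Delta+(1+\|\Phi(0)\|)\|\bar g\|\le F^\star+(1+\eta)\delta .$$
This stage makes $p^{O_\gamma(1)}\eta^{-2}$ calls to the final oracle, each costing $p^{O_\gamma(\log K)}$ rounds. □
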